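\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Short Proof of Zero Queueing for Multi-Server Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-server job occupies several servers at once for as long as it runs.
Wang, Xie and Harchol-Balter bounded the probability that such a job has to
wait in a first-come-first-served system with Poisson arrivals and $K$ classes
of exponential service times. Their bound vanishes when
$\sqrt{m/n}=o(1-\rho)$, where $n$ is the number of servers, $m$ is the largest
server need and $\rho<1$ is the load.

We prove their theorem by a short count of work, with no Lyapunov function.
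The count shows that an infinite-server system fed with the same jobs has more
than $n-m$ busy servers on average over the times when the real system does.
The mean of the infinite-server system then gives stability. Its variance gives
the bound on the queueing probability, with the constant $3K$ replaced by $1/2$.
\end{abstract}

\section{Introduction}

How much spare capacity does a large system need so that almost no job waits?
For the M/M/$n$ queue the answer goes back to Halfin and Whitt \cite{HW81}: the
number of spare servers must be large compared with $\sqrt n$.

In a computing cluster, one job may need many servers simultaneously. Under
first-come-first-served (FCFS) scheduling, a large job that does not fit holds
up every job behind it while servers stand idle. Wang, Xie and Harchol-Balter
\cite{WXH21} studied this model with $n$ servers, Poisson arrivals and $K$
classes of jobs with exponential service times. Let $m$ be the largest server
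need, $\rho$ the load, and $P_Q$ the steady-state probability that an arrival
waits. Their main result \cite[Theorem~2]{WXH21} states that if $\rho<1-m/n$,
then
\begin{equation}\label{eq:original}
P_Q\le\frac1{1-\rho}\left(3K\sqrt{\frac mn}+\frac mn\right).
\end{equation}
In particular, when $\rho=1-\beta n^{-\alpha}$ and $m=\Theta(n^\gamma)$ with
$2\alpha+\gamma<1$, the system has \emph{zero queueing}, meaning that
$P_Q\to0$.

A system with zero queueing behaves almost as if it had infinitely many
servers. This suggests a question:
\begin{quote}
\emph{Can the bound \eqref{eq:original} be read directly off the
infinite-server system?}
\end{quote}

\subsection*{Our results}
We show that it can. We work in the model of \cite{WXH21} and assume
$\rho<1-(m-1)/n$, which is slightly weaker than their hypothesis.

\paragraph{Stability result.}
We prove that a steady state exists (Theorem~\ref{thm:stability}), so no
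result of \cite{WXH21} is assumed.

\paragraph{Queueing probability.}
We prove \eqref{eq:original} with $1/2$ in place of $3K$
(Theorem~\ref{thm:main}). The same method gives an exponential bound
(Theorem~\ref{thm:exp}), which is not needed for the main result.

\subsection*{Technical challenges and our approach}
The proof in \cite{WXH21} computes the drifts of two Lyapunov functions. It
uses the Foster--Lyapunov theorem for stability, and then applies a general
tail bound for Markov chains with negative drift \cite{Haj82,BGT01} twice. One
application justifies setting a stationary drift to zero. The other shows that
the number of jobs of each class is rarely much too small.

A comparison with the infinite-server system looks easier, but it points the
wrong way. The real system holds \emph{more} jobs than the infinite-server
system, while we want an upper bound on congestion. We therefore add a
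comparison in the opposite direction: by any given time, the real system has
done \emph{less} work. Subtracting one comparison from the other gives our only
lemma. This lemma and the Cauchy--Schwarz inequality replace all the drift
arguments above.

\section{Related Works}

\paragraph{Multi-server job models.}
The theorem we reprove is due to \cite{WXH21}. We also keep two ideas from that
paper: splitting the states according to whether $m$ servers are idle, and
balancing the work done on the two sides of the split.

The closest later work is by Hong and Wang \cite{HW21}, who obtain sharp bounds
on mean waiting times through drift and state-space concentration arguments.
Their Corollary~2 substantially improves \eqref{eq:original} for
work-conserving policies in a slightly narrower traffic regime. Fast decay of
$P_Q$, as in our Theorem~\ref{thm:exp}, is thus already known. The fact that a
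queue holds at least as many jobs as its infinite-server counterpart is
classical. To our recollection, Hong and Wang also use it in this model, for
lower-tail estimates that feed into their drift arguments. Our contribution is
the subtraction in Lemma~\ref{lem:key} and the short proofs that follow from it.

Anselmi and Doncel \cite{AD24} obtain zero queueing with general service times
for a different policy, which partitions the servers and is analyzed through
Erlang's loss formula. Baccelli, Olliaro, Ajmone Marsan and Marin \cite{BOAM26}
characterize the exact FCFS stability threshold through a stochastic
recurrence. We need only an explicit sufficient condition.

\paragraph{Diminishing queueing probability in other models.}
For the GI/GI/$n$ queue, Goldberg \cite{Gol13} and Li and Goldberg \cite{LG17}
bound the queueing probability using more elaborate stochastic comparisons.
Goldberg points out that simple comparisons with infinite-server systems give
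bounds in the wrong direction, which is the obstacle described above.

\section{Model}\label{sec:model}

There are $n$ servers and $K$ job classes. Class $i$ jobs arrive as a Poisson
process of rate $\lambda_i>0$. Each needs $m_i\in\{1,\dots,n\}$ servers
simultaneously, for an exponential time of rate $\mu_i>0$. All arrival
processes and service times are independent. Jobs start in order of arrival:
the oldest waiting job starts as soon as enough servers are idle, and it runs
without interruption. Every parameter, including $K$ and the $\mu_i$, may
depend on $n$. Table~\ref{tab:notation} defines the remaining notation.

\begin{table}[ht]
\centering
\begin{tabular}{rl}
\toprule
Largest server need & $m=\max_i m_i$\\
Offered work per unit time & $a=\sum_i\lambda_im_i/\mu_i$\\
Load & $\rho=a/n$\\
Congestion threshold & $c=n-m+1$\\
Number of busy servers at time $t$ & $B(t)$\\
Congestion indicator & $I(t)=\mathbf 1\{B(t)\ge c\}$\\
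\bottomrule
\end{tabular}
\caption{Notation}\label{tab:notation}
\end{table}

The state $U(t)$ lists the classes of the jobs present, oldest first. The jobs
in service form the longest prefix of this list whose needs sum to at most $n$.
The process $U$ is a countable Markov chain with bounded transition rates. It
is irreducible, because arrivals lead from the empty list to any list and
departures lead back.

Call a state \emph{congested} if at least $c$ servers are busy. In any other
state at least $m$ servers are idle, which is enough for any job. Therefore
\begin{equation}\label{eq:free}
\text{in an uncongested state, no job is waiting and an arrival starts at once.}
\end{equation}
In particular, an uncongested state contains at most $n$ jobs, so there are
only finitely many such states.

When $U$ is positive recurrent, let $p$ be the stationary probability of
congestion. The \emph{queueing probability} $P_Q$ is the steady-state
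probability that an arriving job does not start at once. Poisson arrivals see
the stationary distribution \cite{Wol82}, so \eqref{eq:free} gives $P_Q\le p$.

\section{Main Results}

All three theorems concern the FCFS system of Section~\ref{sec:model} under the
condition
\begin{equation}\label{eq:load}
a<c,\qquad\text{that is,}\qquad \rho<1-\frac{m-1}{n}.
\end{equation}

\begin{theorem}[\textbf{Stability Condition}]\label{thm:stability}
If \eqref{eq:load} holds, then $U$ is positive recurrent.
\end{theorem}

\begin{theorem}[\textbf{Diminishing Queueing Probability}]\label{thm:main}
If \eqref{eq:load} holds, then
\begin{equation}\label{eq:main}
P_Q\le\frac1{1-\rho}\left(\frac12\sqrt{\frac mn}+\frac mn\right).
\end{equation}
Hence $P_Q\to0$ along any sequence of such systems with
$\frac1{1-\rho}\sqrt{m/n}\to0$.
\end{theorem}

Since $\rho<1-m/n$ implies \eqref{eq:load} and $1/2\le3K$, these two statements
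contain Theorems~1 and~2 of \cite{WXH21}. The transient fluid limit in that
paper is a separate result, which we do not treat.

\begin{theorem}[\textbf{Exponential Bound}]\label{thm:exp}
If \eqref{eq:load} holds, then
\[
P_Q\le\exp\left(-\frac{(c-a)^2}{2mc}\right).
\]
\end{theorem}

\section{Proofs for Stability and Diminishing Queueing Probability}

We recall two textbook facts in Section~\ref{sec:prelim}, explain the idea in
Section~\ref{sec:approach}, and give the proofs in Section~\ref{sec:proofs}.
Throughout, the system starts empty at time $0$.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{The infinite-server system.}
Let job $j$ have arrival time $A_j$, service time $S_j$ and server need $M_j$.
If every job started on arrival, the number of busy servers would be
\[
Y(t)=\sum_j M_j\,\mathbf 1\{A_j\le t<A_j+S_j\}=\sum_{i=1}^K m_iN_i(t),
\]
where $N_i(t)$ counts the class $i$ jobs with $A_j\le t<A_j+S_j$. By Poisson
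thinning \cite[Chapter~5]{Kin93}, the variables $N_1(t),\dots,N_K(t)$ are
independent and Poisson, with means
$\lambda_i\int_0^te^{-\mu_is}\,ds\le\lambda_i/\mu_i$. Hence, for every $t$,
\begin{equation}\label{eq:moments}
\E Y(t)\le a,\qquad
\Var Y(t)\le\sum_i m_i^2\frac{\lambda_i}{\mu_i}\le ma.
\end{equation}

\paragraph{Time averages.}
We use the ergodic theorem for irreducible continuous-time Markov chains
\cite[Theorem~3.8.1]{Nor97}. It says that the fraction of $[0,T]$ spent in a
given finite set converges almost surely as $T\to\infty$. The limit is the
stationary probability of the set if the chain is positive recurrent, and is
$0$ otherwise. Apply this to the set of uncongested states. By bounded
convergence,
\begin{equation}\label{eq:ergodic}
p_T:=\frac1T\int_0^T\E I(t)\,dt\ \longrightarrow\
\begin{cases}
p&\text{if $U$ is positive recurrent,}\\
1&\text{otherwise.}
\end{cases}
\end{equation}

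\subsection{Our approach}\label{sec:approach}

The real system never gets ahead of the infinite-server system in total work
done. Yet whenever it is uncongested, it works at least as fast. So the
infinite-server system must do at least as much work as the real one during the
congested times, and $Y$ must average at least $c$ over those times. Since $Y$
has mean at most $a$ and standard deviation at most $\sqrt{ma}$, those times
are rare once $c-a$ is much larger than $\sqrt{ma}$.

\subsection{Proofs}\label{sec:proofs}

\subsubsection*{Work done during congestion}

\begin{lemma}\label{lem:key}
On every sample path and for every $T>0$,
\[
c\int_0^TI(t)\,dt\le\int_0^TY(t)I(t)\,dt.
\]
\end{lemma}

\begin{proof}
By time $T$, job $j$ has been in service for at most $\min\{S_j,(T-A_j)^+\}$
time units in the real system, and for exactly that long in the infinite-server
system. Multiplying by $M_j$ and summing over $j$ gives
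\begin{equation}\label{eq:total}
\int_0^TB(t)\,dt\le\int_0^TY(t)\,dt.
\end{equation}
A job counted in $Y(t)$ is present in the real system at time $t$, because it
has arrived and cannot leave before $A_j+S_j$. If $I(t)=0$, this job is in
service by \eqref{eq:free}. So $B(t)\ge Y(t)$ whenever $I(t)=0$, and
\begin{equation}\label{eq:uncongested}
\int_0^TB(t)(1-I(t))\,dt\ge\int_0^TY(t)(1-I(t))\,dt.
\end{equation}
Subtract \eqref{eq:uncongested} from \eqref{eq:total} and use
$cI(t)\le B(t)I(t)$.
\end{proof}

Taking expectations in Lemma~\ref{lem:key} and dividing by $T$, we obtain
\begin{equation}\label{eq:key}
c\,p_T\le\frac1T\int_0^T\E[Y(t)I(t)]\,dt.
\end{equation}

\subsubsection*{Proof of Theorem~\ref{thm:stability} (Stability Condition)}

Since $\E[Y(t)I(t)]\le\E Y(t)\le a$, inequality \eqref{eq:key} gives
$p_T\le a/c<1$ for all $T$. By \eqref{eq:ergodic}, $U$ is positive
recurrent.\qed

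\subsubsection*{Proof of Theorem~\ref{thm:main} (Diminishing Queueing Probability)}

An indicator has variance at most $1/4$. By the Cauchy--Schwarz inequality and
\eqref{eq:moments},
\[
\E[Y(t)I(t)]=\E Y(t)\,\E I(t)+\Cov\bigl(Y(t),I(t)\bigr)
\le a\,\E I(t)+\tfrac12\sqrt{ma}.
\]
Substituting this into \eqref{eq:key} gives
\begin{equation}\label{eq:finite}
(c-a)\,p_T\le\tfrac12\sqrt{ma}.
\end{equation}
Now $n(1-\rho)=(c-a)+(m-1)$, while $a\le n$ and $p_T\le1$. Thus
\[
n(1-\rho)\,p_T\le\tfrac12\sqrt{mn}+m.
\]
By Theorem~\ref{thm:stability} and \eqref{eq:ergodic}, $p_T\to p\ge P_Q$, which
proves \eqref{eq:main}. The limit statement follows because
$m/n\le\sqrt{m/n}$.\qed

\subsubsection*{Proof of Theorem~\ref{thm:exp} (Exponential Bound)}

Let $\theta=\frac1m\log(c/a)>0$. We have $I(t)(1+x)\le e^x$ for all real $x$,
so Lemma~\ref{lem:key} gives
\[
\int_0^TI(t)\,dt
\le\int_0^TI(t)\bigl(1+\theta(Y(t)-c)\bigr)\,dt
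\le\int_0^Te^{\theta(Y(t)-c)}\,dt.
\]
By convexity, $e^{\theta m_i}-1\le\frac{m_i}{m}(e^{\theta m}-1)$. The $N_i(t)$
are independent Poisson variables, so
\[
\log\E e^{\theta Y(t)}=\sum_i\E N_i(t)\,(e^{\theta m_i}-1)
\le\frac am(e^{\theta m}-1)=\frac{c-a}{m}.
\]
Combining the two displays,
\begin{equation}\label{eq:finite-exp}
p_T\le\exp\left(\frac{c-a}{m}-\theta c\right)
=\exp\left(-\frac1m\int_a^c\frac{c-x}{x}\,dx\right)
\le\exp\left(-\frac{(c-a)^2}{2mc}\right),
\end{equation}
where the last step uses $1/x\ge1/c$. Let $T\to\infty$ and use
$P_Q\le p$.\qed

\begin{remark}\label{rem:general}
The Markov property was used only to pass to the steady state. Suppose instead
that class $i$ service times have an arbitrary distribution $G_i$ with finite
mean $1/\mu_i$. The $N_i(t)$ are still independent and Poisson, now with means
$\lambda_i\int_0^t(1-G_i(s))\,ds\le\lambda_i/\mu_i$. Also, the only property of
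FCFS used in Lemma~\ref{lem:key} is that no job waits while $m$ or more servers
are idle. Thus, for an initially empty system with $a<c$, the bounds
\eqref{eq:finite} and \eqref{eq:finite-exp} on the expected fraction of
congested time hold for every $T$, for all such distributions, and for every
policy with this property.
\end{remark}

\section{Conclusion and Future Work}

The stability and zero-queueing theorems of \cite{WXH21} follow from one
sample-path inequality and the first two moments of a weighted sum of Poisson
variables. Two questions lie beyond this argument.
\begin{enumerate}
\item Lemma~\ref{lem:key} controls how often the system is congested. Can a
similar count of work control how long jobs wait, and so recover the bounds of
\cite{HW21}?
\item The threshold $c$ allows for $m-1$ idle servers throughout congestion,
even when jobs of need $m$ are very rare. Can the argument use a typical
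server need in place of the largest one?
\end{enumerate}

\end{document}
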